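# Associative Averaging of Non-Convex Random Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The space of all non-empty compact subsets of $\mathbb R^m$ is shown to be homeomorphic to a convex cone of compact convex sets in $\mathbb R^{m+1}$, by a map which commutes with similarities and leaves convex sets unchanged. This yields an expectation of integrably bounded random compact sets that preserves deterministic sets, has the tower property, commutes with similarities, and extends the Aumann expectation of convex sets. It is continuous under convergence in distribution of uniformly bounded sets. On a closed connected Riemannian manifold we identify compact sets with probability measures, equivariantly under all isometries. The proofs use Baire category and give no formula or modulus of continuity. We also show that monotonicity, locality and, for $m\ge2$, affine equivariance cannot be added to these properties.

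*AMS Subject Classification:* 60D05, 52A22, 54B20, 57N20.

*Keywords & Phrases:* Aumann expectation; distance average; equivariant homeomorphism; Hilbert cube; hyperspace; random compact set; tower property.

## 1. Introduction

The aim of this paper is to show that compact sets of arbitrary shape can be averaged by the algebraic rules that govern averages of vectors. The main rule is associativity, or the tower property: the mean of a population can be recovered from the means of its parts. It allows averages to be pooled and updated, and it underlies conditional expectations and martingales.

For convex sets these rules hold because support functions form a convex cone. The resulting Aumann expectation [4] replaces a non-convex set by its convex hull, even if the set is deterministic.

Baddeley and Molchanov [5] identified the non-linear nature of the space of sets as the central obstacle. They proposed to average distance functions and threshold the result. Their distance average preserves deterministic sets. However, a mean of distance functions is again a distance function only in the deterministic case [5, Proposition 4.1], and they point out that their average is not associative. The Vorob'ev expectation and the expectation of Jankowski and Stanberry [8] follow the same pattern, see [13]. Sets are represented by a non-convex family of functions, and one has to return to a set after averaging. Terán and Molchanov [17] developed an axiomatic theory of associative means, but their operation on compact sets again convexifies.

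Here we prove that there is a representation with convex image which respects Euclidean geometry. We obtain a homeomorphism $\Phi$ from all non-empty compact subsets of $\mathbb R^m$ **onto** a convex cone of convex sets in $\mathbb R^{m+1}$. It commutes with similarities and fixes every convex set. If $\mathbf E_A$ is the Aumann expectation, then
$$\mathbf E_\Phi X=\Phi^{-1}\big(\mathbf E_A\Phi(X)\big)$$
is associative and preserves deterministic sets.

If symmetry and convex sets are disregarded, a convex model is already provided by the Curtis–Schori–West theorem [6, 15], which says that the compact subsets of a non-degenerate Peano continuum form a Hilbert cube; compare also Keller's theorem [10]. The difficulty is to respect rotations. Antonyan [2] proved that such hyperspaces are equivariant absolute retracts and studied their orbit spaces; see [9] for hyperspaces of convex sets. To my knowledge, it was not known that the action itself can be made affine.

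Toruńczyk's characterisation of the Hilbert cube [18] has equivariant versions due to Steinberger and West [16] and Ageev [1]. Their standard model contains all irreducible representations and does not fit here. For example, when $m\ge2$, an $SO(m)$-invariant set is automatically $O(m)$-invariant. We therefore prove the version we need in full. That proof adapts ideas of Anderson, Bing, Edwards, Toruńczyk and West, see [7, 12].

The result is an existence theorem. The map $\Phi$ is not canonical, and we do not offer it as an algorithm.

Section 2 contains the definitions and the two main theorems. The topological tools are developed in Section 3. In Section 4 they are applied to spaces of sets, by means of a continuous way of thresholding approximate distance functions. Section 5 gives properties of the average and examples of what no average can do. Section 6 treats sample means.

## 2. Expectations of Random Compact Sets

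Let $\mathcal K$ be the space of non-empty compact subsets of $\mathbb R^m$, $m\ge1$, with the Hausdorff metric $\rho_{\rm H}$. We write $\rho(\cdot,K)$ for the distance function of $K$ and $h(K,\cdot)$ for its support function. Put $K^r=\{\rho(\cdot,K)\le r\}$ and $\|K\|=\max_{x\in K}|x|$. Recall that $\rho_{\rm H}$ equals the uniform distance between distance functions.

The mean width and the Steiner point are
$$w(K)=2\int h(K,u)\,du,\qquad \operatorname{st}(K)=m\int u\,h(K,u)\,du,$$
where $du$ is the uniform probability on $\mathbb S^{m-1}$. We have $w(K)\le\operatorname{diam}K\le c_mw(K)$. The Steiner point lies in $\operatorname{conv}K$ and commutes with similarities [14].

A random compact set $X$ is *integrably bounded* if $\mathbf E\|X\|<\infty$. In that case $\mathbf E_AX$ is the convex set with support function $\mathbf Eh(X,\cdot)$.

**Definition 2.1.** An *expectation* $\mathcal E$ assigns a set $\mathcal EX\in\mathcal K$ to the law of each bounded random compact set $X$. We consider the following properties.

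**(E1)** If $X=K$ a.s., then $\mathcal EX=K$.

**(E2)** If $X_n\to X$ in distribution, and all these sets lie in a fixed ball, then $\mathcal EX_n\to\mathcal EX$.

**(E3)** $\mathcal E\big(\mathcal E(X\mid\mathfrak B)\big)=\mathcal EX$ for every sub-$\sigma$-algebra $\mathfrak B$, where $\mathcal E(X\mid\mathfrak B)$ means $\mathcal E$ applied to the conditional law.

**(E4)** $\mathcal E(gX)=g\,\mathcal EX$ for every similarity $g$.

The same definition applies on a Riemannian manifold, with isometries in (E4).

The Aumann expectation has all these properties except (E1).

Identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}\subset\mathbb R^{m+1}$, and let $L_0$ denote the orthogonal projection of $L\subset\mathbb R^{m+1}$ onto $\mathbb R^m$. A similarity $x\mapsto\lambda gx+a$, where $\lambda>0$ and $g\in O(m)$, acts on $\mathbb R^{m+1}$ by $(x,t)\mapsto(\lambda gx+a,\lambda t)$.

For $\alpha>0$, let $\mathcal C_\alpha$ consist of the non-empty compact convex sets $L\subset\mathbb R^{m+1}$ which are symmetric about $\mathbb R^m$ and satisfy
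$$h(L,e_{m+1})\le\alpha\,w(L_0).$$
This is a closed convex cone under Minkowski addition.

**Theorem 2.2.** *For every $m\ge1$ and $\alpha>0$ there is a homeomorphism $\Phi$ of $\mathcal K$ onto $\mathcal C_\alpha$ such that*

1. *$\Phi$ commutes with all similarities of $\mathbb R^m$;*
2. *$\Phi(K)=K$ for all convex $K$;*
3. *$\Phi(K)_0$ has the same mean width and Steiner point as $K$, and $\rho_{\rm H}(\Phi(K)_0,\operatorname{conv}K)\le\alpha\,w(K)$.*

The distance average also makes sense in curved spaces. There we have the following counterpart.

**Theorem 2.3.** *Let $M$ be a compact connected smooth Riemannian manifold of positive dimension without boundary. There is a homeomorphism $\Psi$, commuting with all isometries of $M$, from the space $\mathcal K(M)$ of non-empty compact subsets onto the space $\mathcal P(M)$ of probability measures with the weak topology.*

**Definition 2.4.** The *linear average* of an integrably bounded random compact set in $\mathbb R^m$ is $\mathbf E_\Phi X=\Phi^{-1}(\mathbf E_A\Phi(X))$. On $M$ it is $\mathbf E_\Psi X=\Psi^{-1}(\mathbf E\Psi(X))$.

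## 3. Equivariant Cubes and Their Resolutions

Fix a compact group $G$. In this section a *space* is a compact metric space with a continuous isometric action of $G$. **All maps, homeomorphisms and homotopies are continuous and equivariant.** The action on $I=[0,1]$ is trivial, and $N^G$ is the fixed set of a space $N$. The letter $d$ denotes metrics and the uniform distance between maps. A *near-homeomorphism* is a uniform limit of homeomorphisms. A property is *generic* if it holds on a dense $G_\delta$ set.

The homeomorphism group of a space is complete in the metric $d(h,k)+d(h^{-1},k^{-1})$. In particular, products $\theta_j\cdots\theta_1$ converge to a homeomorphism if each new factor is sufficiently close to the identity, depending on the preceding factors.

Let $V_1,V_2,\dots$ be finite-dimensional orthogonal representations of $G$. Assume that each is repeated infinitely often and that the trivial representation $\mathbb R$ occurs. Let $Q$ be the product of their closed unit balls. With the norm given by $\|x\|^2=\sum4^{-i}|x_i|^2$, it is a compact convex subset of the unit ball of a Hilbert space. Let $p_n:Q\to Q$ set all coordinates after the $n$th to zero.

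Permuting coordinates shows that $Q\times I$, $Q\times I^{\mathbb N}$ and $Q\times Q$ are homeomorphic to $Q$, and that the projection $Q\times I\to Q$ is a near-homeomorphism. Maps into $Q$ extend from closed invariant subsets: in each coordinate use Tietze's theorem, average over $G$, and retract radially onto the ball.

### 3.1. Moving Z-sets

A closed invariant set $S\subset N$ is a *Z-set* if the identity is a uniform limit of maps $N\to N\setminus S$. Finite unions and closed invariant subsets of Z-sets are Z-sets. The ends of $Q\times I$ are Z-sets. So is $p_n(Q)\subset Q$, as one sees by setting a distant trivial coordinate equal to 1.

The *tracks* of a homotopy $H$ are the sets $H(\{x\}\times I)$. We call $H$ an *$(f,\varepsilon)$-homotopy* if $f$ maps each track to a set of diameter less than $\varepsilon$.

**Lemma 3.1.** *Let $f:Q\to Y$ be a map and $S\subset Q$ a Z-set. Let $H:S\times I\to Q$ be an $(f,\varepsilon)$-homotopy starting at the inclusion.*

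(a) *For each $\eta>0$ there is a homeomorphism $h$ of $Q$ with $d(fh,f)<\varepsilon$ and $d(h|_S,H_1)<\eta$.*

(b) *If $H_1$ is an embedding onto a Z-set, one can have $d(fh,f)<\varepsilon$ and $h|_S=H_1$.*

The lemma then holds in every space homeomorphic to $Q$.

*Proof. Step 1.* We first prove (a) for any compact invariant subset $S$ of $Q^\circ=\{x:|x_i|<1\text{ for all }i\}$. The idea is to copy the leading coordinates into distant ones, and let the copy steer the motion.

Extend $H$ to $Q\times I$ with $H_0=\mathrm{id}$. Replace $H(x,t)$ by $H(x,t\chi(x))$, where $\chi$ is an invariant cutoff equal to 1 on $S$ and supported near $S$. Then $H$ is an $(f,\varepsilon)$-homotopy on all of $Q$. Decrease $\eta$ so that $f$ maps the $\eta$-neighbourhood of every track to a set of diameter less than $\varepsilon$. Put $\eta'=\eta/10$.

Choose $n$ so that changing coordinates after the $n$th changes both $x$ and $H_1(x)$ by less than $\eta'$. Put $B=p_n(Q)$. Select a second copy of $B$ among the later coordinates, and write $x=(y,z,x'')$ with $y,z\in B$.

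Choose $\lambda<1$ so that $y,z\in\lambda B$ on $S$, and so that the coordinatewise radial retraction $r:B\to\lambda B$ moves points by less than $\eta'$. For $z\in B$, let $\gamma_z$ be the piecewise linear interpolation of $t\mapsto rp_nH(z,t)$ on a fixed fine partition of $I$. Then
$$\gamma_z(t)\in\lambda B,\qquad\gamma_z(0)=r(z),\qquad\|\gamma_z(t)-H(z,t)\|<3\eta'.$$
Take $\tau<\eta'$ such that $2\tau$ is less than the distance from $\lambda B$ to $\partial B$, and such that a displacement of at most $\tau$ changes $H_1$ by less than $\eta'$.

Let $\kappa$ be Lipschitz, equal to 1 on $[0,\tau]$ and to 0 on $[2\tau,\infty)$. Let $\beta_z$ be the time-one map on $B$ of
$$\dot y=\kappa(\|y-\gamma_z(t)\|)\,\dot\gamma_z(t).$$
It translates the $\tau$-ball about $\gamma_z(0)$ to the $\tau$-ball about $\gamma_z(1)$. It is the identity outside the $2\tau$-neighbourhood of the path $\gamma_z$.

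Let $\kappa'$ be an invariant Lipschitz function on $B$, equal to 1 on $\lambda B$ and to 0 on $\partial B$. Let $\beta'_y$ be the flow of $\dot z=\kappa'(z)(r(y)-z)$ at a large fixed time. It maps $\lambda B$ into the part of $\lambda B$ within $\tau$ of $r(y)$.

Both families are continuous and jointly equivariant. Hence
$$h(y,z,x'')=(\beta_{z'}(y),z',x''),\qquad z'=\beta'_y(z),$$
is a homeomorphism of $Q$. If $x\in S$, then $\gamma_{z'}(0)=z'$ is within $\tau$ of $y$, so $\|h(x)-H_1(x)\|<7\eta'$. For arbitrary $x$, either $\beta_{z'}(y)=y$ and $\|h(x)-x\|<\eta'$, or both $x$ and $h(x)$ are within $6\eta'$ of the track of $z'$. Thus $d(fh,f)<\varepsilon$.

*Step 2.* Call a closed invariant set *tame* if some homeomorphism of $Q$ carries it into $Q^\circ$. By conjugation, (a) holds for tame sets. We show that $\partial_n=\{x:\max_{i\le n}|x_i|=1\}$ is tame.

Take $k>n$ with $V_k=\mathbb R$ trivial. Choose a homeomorphism of the rectangle $[1-\delta,1]\times[-1,1]$ which fixes the left side pointwise and sends the right side into the interior of the upper side. Apply it to the pair $(\max_{i\le n}|x_i|,\,x_k)$, rescaling $(x_1,\dots,x_n)$ accordingly, and extend by the identity. This gives a homeomorphism $\theta$ of $Q$ with $\theta(\partial_n)\subset\partial_k\setminus\partial_n$. It is arbitrarily close to the identity for small $\delta$ and large $k$.

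Iterate with $n=n_0<n_1<\cdots$, so that $\theta_j(\partial_{n_{j-1}})\subset\partial_{n_j}\setminus\partial_{n_{j-1}}$. The set $\theta_j\cdots\theta_1(\partial_n)$ is at positive distance from $\partial_{n_{j-1}}$. Choose the later factors so small that they do not close this gap and the product converges. The limit carries $\partial_n$ into $Q^\circ$.

*Step 3.* Let $S$ be a Z-set. The homeomorphisms $h$ with $h(\partial_n)\cap S=\emptyset$ form an open set. To see that it is dense, take any $h$ and a map $e$ near the identity whose image misses $h^{-1}(S)$. Apply (a) to the tame set $\partial_n$, with $f=\mathrm{id}$ and the linear homotopy to $e$. We get $k$ near the identity with $hk(\partial_n)\cap S=\emptyset$.

By Baire's theorem one $h$ works for all $n$, so $h^{-1}(S)\subset Q^\circ$. Thus Z-sets are tame, which proves (a).

*Step 4.* By compactness, $H$ is an $(f,\varepsilon')$-homotopy for some $\varepsilon'<\varepsilon$. Let $a_1$ be given by (a) with $\varepsilon'$ and a small $\eta$, and put $b_1=\mathrm{id}$.

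Suppose two embeddings of $S$ onto Z-sets are less than $\delta$ apart. By (a), with $f=\mathrm{id}$ and the linear homotopy, a homeomorphism within $\delta$ of the identity brings either one as close as we please to the other. Apply this alternately to $a_j|_S$ and $b_jH_1$, composing the corrections on the left.

Each correction of $b_j$ is bounded by the accuracy attained in the preceding move, and that accuracy can be prescribed when $b_j$ is already known. The same holds for $a_j$. So we can make both sequences converge to homeomorphisms $a,b$ with $a|_S=bH_1$, with the sum of all corrections arbitrarily small. Take $h=b^{-1}a$. ∎

### 3.2. Shrinking a resolution

**Definition 3.2.** A surjective map $f:N\to Y$, where $N\cong Q$, is a *resolution* if for each $\varepsilon>0$:

**(R1)** there is a map $g:Y\to N$ with $d(fg,\mathrm{id})<\varepsilon$;

**(R2)** there is $\delta>0$ such that any two maps $a,b$ from a space into $N$ with $d(fa,fb)<\delta$ are joined by an $(f,\varepsilon)$-homotopy.

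Call a map $f$ *fibrewise contractible* if it has a section $g$, and the identity is homotopic to $gf$ with $f$ constant on tracks. Such maps are closed under composition and under products with identity maps. A fibrewise contractible map on $Q$ is a resolution: join $a$ to $gfa$, then linearly to $gfb$, and then to $b$.

For any map $f$, let $\mathcal H(f)$ be the uniform closure of the set of maps $fh$, where $h$ runs over the homeomorphisms of the domain. It is complete and stable under right composition with homeomorphisms. If $f$ is a resolution, then all the maps $fh$ satisfy (R1), and they satisfy (R2) with the same $\delta$. It follows that every member of $\mathcal H(f)$ is a resolution.

For $F=\emptyset$ or $F=N^G$, put
$$d_F(x,y)=\min\{d(x,y),\,d(x,F)+d(y,F)\},$$
with $d_\emptyset=d$. This pseudometric defines the quotient $N/F$. The *mesh* of a map $c$ is $\max\{d_F(x,y):c(x)=c(y)\}$. Having mesh less than $\delta$ is an open condition. A map of mesh zero is *injective modulo $F$*.

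We use Bing's shrinking criterion in the following form.

**Lemma 3.3.** *If $c$ is a limit of members of $\mathcal H(c)$ whose meshes tend to zero, then a generic member of $\mathcal H(c)$ is injective modulo $F$.*

*Proof.* Every homeomorphism $h$ of $N$ induces one of $N/F$. Hence $ch$ is also a limit of members with meshes tending to zero. The open sets $\{\text{mesh}<1/k\}$ are therefore dense, and Baire's theorem applies. ∎

Call $Y$ *universal* if injective maps are dense among the maps $Q\to Y$. Call it *pointed universal* if $Y^G$ is a single point $*$ and the maps injective modulo $Q^G$ are dense.

**Theorem 3.4.** *Let $f:Q\to Y$ be a resolution.*

(a) *If $Y$ is universal, then $f$ is a near-homeomorphism.*

(b) *If $Y$ is pointed universal, then $Y\cong Q/Q^G$.*

*Proof.* In case (b) we assume until Step 5 that $f^{-1}(*)=Q^G$.

*Step 1: the mapping cylinder.* Put
$$\pi(q,t)=((1-t)q,\,t,\,f(q)),\qquad N=\pi(Q\times I)\subset Q\times I\times Y,$$
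with the sum metric. Let $c:N\to Y$ be the last coordinate. The only non-trivial fibres of $\pi$ are the sets $f^{-1}(y)\times\{1\}$.

By (R1) and (R2), there is an $(f,\varepsilon)$-homotopy from the identity to some map $gf$. View it as a $(\pi,\varepsilon)$-homotopy of the Z-set $Q\times\{1\}$. Its final map is constant on fibres. Lemma 3.1(a) gives $h$ such that $\pi h^{-1}$ is within $\varepsilon$ of $\pi$ and has arbitrarily small fibres. By Lemma 3.3, $\pi$ is a near-homeomorphism, so $N\cong Q$.

The projection $\mathrm{pr}:Q\times I\to Q$ is also a near-homeomorphism, and $c\pi=f\circ\mathrm{pr}$. Thus $c$ is a uniform limit of maps $fk$, where $k:N\to Q$ is a homeomorphism. In particular $c$ is a resolution.

Put $F=\emptyset$ in case (a), and $F=N^G=c^{-1}(*)$ in case (b). It now suffices to verify the hypothesis of Lemma 3.3 for $c$. Indeed, a member of $\mathcal H(c)$ that is injective modulo $F$ induces a homeomorphism $N/F\to Y$.

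*Step 2: for any Z-set $S\subset N$, a generic $c'\in\mathcal H(c)$ is injective modulo $F$ on $S$.*

We show that the open condition that $c'|_S$ has mesh less than $\delta$ is dense. Given $c'$, approximate it by a map $u:N\to Y$ that is injective modulo $F$. By (R1), choose $g$ with $c'gu$ so close to $u$ that it has mesh less than $\delta$.

By (R2), the inclusion of $S$ is joined to $gu|_S$ by a $(c',\varepsilon)$-homotopy, with $\varepsilon$ as small as desired. Lemma 3.1(a) gives $h$ such that $d(c'h,c')<\varepsilon$ and $c'h|_S$ has mesh less than $\delta$.

*Step 3: put $T=\pi(Q\times\{0\})$. For generic $c'$, every fibre meeting $T\setminus F$ is a single point.*

The set $T$ is a Z-set, as shown by the maps $\pi(q,t)\mapsto\pi(q,\max(t,1/k))$. Exhaust $T\setminus F$ by countably many compact invariant sets $T'$. In view of Step 2, it suffices to prove density of the open condition
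$$c'^{-1}(c'(T'))\subset\{x:d(x,T')<\delta\}.\tag{3.1}$$

Choose maps $e_k\to\mathrm{id}$ whose images are Z-sets disjoint from $T$. These are obtained by following a map that misses $T$ with a truncation $p_n$ in $N\cong Q$. By Step 2 we may start from a map $c'$ that is injective modulo $F$ on every $T\cup e_k(N)$.

Then $S=c'^{-1}(c'(T'))$ misses every $e_k(N)$, so it is a Z-set. Moreover, $r=(c'|_{T'})^{-1}c'$ is a retraction of $S$ onto $T'$.

By Lemma 3.1(b), with a constant control map, we can identify $N$ with $Q\times Q\times I\times I$ so that $S\subset Q\times\{(0,0,0)\}$. Write $\ell(x)=\eta\,d(x,T')$, with $\eta$ small, and set
$$e(x)=(r(x),\,\ell(x)x,\,\ell(x),\,0),\qquad x\in S.$$
This embeds $S$ onto a Z-set, is the identity on $T'$, and is close to $r$. Hence $c'e$ is close to $c'|_S$.

By (R2) and Lemma 3.1(b), $e$ extends to a homeomorphism $h$ with $c'h$ close to $c'$. For the nearby map $c'h^{-1}$, the left side of (3.1) equals $e(S)$. So (3.1) holds for that map when $\eta$ is small.

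*Step 4: stretching the cylinder.* Fix $\varepsilon>0$, an integer $n>\max(1,1/\varepsilon)$, and $c'$ as in Step 3 with $d(c',c)<\varepsilon$. In case (a), call every fibre of $c'$ *regular*. In case (b), call a fibre regular if its value is at distance at least $\varepsilon$ from $*$.

The union of the regular fibres is compact and misses $F$. By Step 3 and compactness, the diameters of regular fibres meeting $\{t\le s\}$ tend to zero uniformly as $s\downarrow0$. We can therefore choose, from the top down,
$$1=t_n>t_{n-1}>\dots>t_1>t_0=0$$
with the following properties:

- a regular fibre meeting $\{t\le t_{n-1}\}$ lies in $\{t<1/2\}$, and $q$ varies on it by less than $\varepsilon$;
- for $1\le j<n$, a regular fibre meeting $\{t\le t_j\}$ lies in $\{t<t_{j+1}\}$.

Let $\theta$ be the homeomorphism of $N$ induced by the piecewise linear change of parameter $t_j\mapsto j/n$. Since $c\theta=c$, we have $d(c'\theta^{-1},c)<\varepsilon$.

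Let $\Gamma$ be a regular fibre. On $\theta(\Gamma)$, the coordinate $c$ varies by at most $2\varepsilon$ and $t$ by at most $2/n$. Also, either $q$ varies there by less than $\varepsilon$, or $t\ge1-1/n$ throughout. In both cases $(1-t)q$ varies by at most $\varepsilon+2/n$. Hence $\operatorname{diam}\theta(\Gamma)\le7\varepsilon$.

If $\Gamma$ is not regular, then $\theta(\Gamma)$ lies in $\{x:d(c(x),*)\le2\varepsilon\}$. The $d_F$-diameter of this set tends to zero with $\varepsilon$. So the mesh of $c'\theta^{-1}$ tends to zero, as required.

*Step 5: removing the assumption in (b).* The space $Y\times I^{\mathbb N}$ is universal. Given a map from $Q$, perturb its first component to be injective modulo $Q^G$. Then replace distant coordinates of the second component by the averaging projection $Q\to Q^G$, followed by an embedding of $Q^G$ in $I^{\mathbb N}$. The resulting map is injective.

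Since $f\times\mathrm{id}$ is a resolution of $Y\times I^{\mathbb N}$, part (a) gives $Y\times I^{\mathbb N}\cong Q$. The projection onto $Y$ is then a resolution for which the preimage of $*$ is exactly the fixed set. ∎

## 4. Distance Functions and Linearisation

We treat two settings together.

- **The ball.** $W$ is the closed unit ball of $\mathbb R^m$ and $G=O(m)$. The $V_i$ are the non-zero spaces of homogeneous harmonic polynomials. The family $\mathcal G$ consists of the compact sets whose smallest enclosing ball is $W$. Equivalently, $K\subset W$ and $0\in\operatorname{conv}(K\cap\partial W)$.
- **A manifold.** $W=M$ and $G$ is its isometry group. The $V_i$ are the eigenspaces of the Laplacian, and $\mathcal G=\mathcal K(M)$.

In both cases $(W,\rho)$ is geodesic, $\mathcal G$ is compact, and a compact subset of $W$ containing a member of $\mathcal G$ belongs to $\mathcal G$. Balls and parallel sets are taken inside $W$.

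Each $V_i$ is repeated infinitely often, with an invariant Euclidean norm that dominates the supremum norm on $W$. Thus $z\in Q$ is a sequence of smooth functions $z_i:W\to[-1,1]$. A function in $\mathbb R+V_i$ that vanishes on a non-empty open set vanishes identically. On $M$ this follows by applying the Laplacian and using unique continuation for eigenfunctions [3].

In the first setting we also use
$$\mathcal L=\{L\in\mathcal C_\alpha:\operatorname{st}(L_0)=0,\ w(L_0)=1\}.$$
Support functions identify $\mathcal L$ with a compact convex subset of $C(\mathbb S^m)$.

### 4.1. Thresholding as a resolution

**Lemma 4.1.** *Let $C$ be $\mathcal L$, or $\mathcal P(M)$, or a non-empty invariant compact convex subset of $C(W)$. There is a fibrewise contractible map $Q\to C$.*

*Proof.* The space $L^2(W)$ is a Hilbert sum of copies of the $V_i$, by polar coordinates or the spectral theorem. In the ball setting the same is true of $L^2(\mathbb S^m)$. The projections onto the summands separate functions, and on $M$ they also separate measures. After rescaling they embed $C$ affinely in $Q$.

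The nearest-point projection $Q\to C$ is equivariant. It is constant on the segment from any point to its projection, so it is fibrewise contractible. ∎

The next construction follows [5] in recovering a set by thresholding a function. We first take a Lipschitz envelope, and we leave a margin which makes the threshold continuous. A margin plays a similar role in Lindenstrauss's retraction onto convex sets [11].

**Proposition 4.2.** *There is a fibrewise contractible map $Q\to\mathcal G$.*

*Proof.* For a 2-Lipschitz function $v$ on $W$, put
$$\hat v(x)=\min_y\{v(y)+\rho(x,y)\},\qquad K(v)=\{\hat v\le0\}.$$
Thus $K(v)$ is the union of the closed balls with centre $y$ and radius $-v(y)$, over all $y$ with $v(y)\le0$. Write $v=v_+-v_-$. Let $\Omega$ consist of the 2-Lipschitz functions such that
$$K(v)\in\mathcal G,\qquad2\rho(\cdot,K(v))\le v_+.\tag{4.1}$$

For $v\in\Omega$ we have
$$\rho(\cdot,K(v))=\hat v_+.\tag{4.2}$$
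Indeed, $\hat v$ is 1-Lipschitz and non-positive on $K(v)$, which gives "$\ge$". Conversely, $\rho(x,K(v))\le(v(y)+\rho(x,y))_+$ for every $y$. This follows from the description by balls when $v(y)\le0$, and from (4.1) otherwise. By (4.2), the map $v\mapsto K(v)$ is 1-Lipschitz on $\Omega$, and $\Omega$ is closed.

Next, for 2-Lipschitz $v'$ and $s\ge0$,
$$v\in\Omega,\quad v-2s\le v'\le v-s\quad\Longrightarrow\quad v'\in\Omega.\tag{4.3}$$
In fact $K(v')\supset K(v)^s$, so
$$2\rho(\cdot,K(v'))\le2\big(\rho(\cdot,K(v))-s\big)_+\le(v-2s)_+\le v'_+.$$

Let $R=\operatorname{diam}W$, and let $C$ be the compact convex set of 2-Lipschitz functions with integral zero. For $u\in C$, the numbers $\tau$ with $u-\tau\in\Omega$ form a half-line $[\tau(u),\infty)$, where $\min u\le\tau(u)\le\min u+R$. Applying (4.3) with $s=2\|u-u'\|_\infty$ gives
$$|\tau(u)-\tau(u')|\le3\|u-u'\|_\infty.$$
Consequently
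$$\Omega_0=\{v\in\Omega:\min v\ge-2R\}=\{u-\tau:\ u\in C,\ \tau(u)\le\tau\le\min u+2R\}$$
is homeomorphic to $C\times I$. By Lemma 4.1, there is a fibrewise contractible map $Q\to\Omega_0$.

It remains to contract the fibres of $v\mapsto K(v)$ on $\Omega_0$. This map has the section $K\mapsto2\rho(\cdot,K)$. With $K=K(v)$, first use
$$\min\{v,\ 2\rho(\cdot,K)+s\},\qquad s\text{ decreasing from }2R\text{ to }0.$$
This joins $v$ to $v_0=2\rho(\cdot,K)-v_-$. Then use
$$2\rho(\cdot,K)-\lambda v_-=\max(v_0,\lambda v_0),\qquad\lambda\text{ decreasing from }1\text{ to }0.$$
By the description by balls, all these functions define the same set $K$. They are 2-Lipschitz, satisfy (4.1), and are at least $-2R$, so they belong to $\Omega_0$. ∎

### 4.2. Recording information in a set

To prove universality, we must record a function in a set by an arbitrarily small equivariant change. We cut thin stripes out of the set, so that the local volume fraction carries the function, as in a halftone picture.

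**Proposition 4.3.** *If $G$ is not transitive on $W$, then $\mathcal G$ is universal, and so is $\mathcal L$ or $\mathcal P(M)$, according to the setting. If $G$ is transitive on $M$, then $\mathcal K(M)$ and $\mathcal P(M)$ are pointed universal.*

*Proof.* We use a countable family of pairs $(u_z,b_z)$ of functions on $W$, depending on $z\in Q$.

In the non-transitive case, fix a smooth invariant function $u$ whose gradient is non-zero on a dense set. On the ball take $|x|^2$. On $M$ take a non-constant invariant eigenfunction; one occurs in the expansion of the distance to an orbit. Use the pairs
$$u_z=u,\qquad b_z=(1+z_j)/4,\qquad j\ge1.$$
In the transitive case use
$$u_z=z_i,\qquad b_z=|z_i|(1+z_j)/4,$$
where $V_i$ is a non-constant eigenspace, $|z_i|$ is the norm in $V_i$, and $j$ is arbitrary. In this case the only invariant set is $M$, and the only invariant probability is normalised volume.

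For every pair, $0\le b_z\le1/2$ and $b_z\in\mathbb R+V_j$. For each $z$, either $b_z\equiv0$ or $\nabla u_z\ne0$ on a dense set.

Together the functions $b_z$ determine $z$, modulo $Q^G$ in the transitive case. To see the latter, take $j=i$ and integrate to recover $|z_i|$. If $z\notin Q^G$, one of these norms is positive, and then all $z_j$ are recovered.

Fix a pair and a map $f$ from $Q$ to the space in question. It suffices to find maps $f_k$, all within a prescribed distance of $f$, with the following property.

**(U)** If $f_k(z^k)=f_k(\tilde z^k)$ along a subsequence, with $z^k\to z$ and $\tilde z^k\to\tilde z$, then $b_z=b_{\tilde z}$ on a non-empty open set.

Indeed, unique continuation then gives $b_z=b_{\tilde z}$ everywhere. By compactness, for any $\delta>0$ and large $k$, the map $f_k$ lies in the open set of maps $f'$ for which $f'(z)=f'(\tilde z)$ implies $\|b_z-b_{\tilde z}\|_\infty<\delta$. Baire's theorem, applied over all pairs and all $\delta=1/n$, finishes the proof.

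*The space $\mathcal G$.* Write $f(z)=K_z$, fix $\varepsilon>0$, and put
$$U=\{(z,x):\ x\notin\partial W,\ \rho(x,K_z)<\varepsilon,\ \nabla u_z(x)\ne0\}.$$
Using the distance to the complement of this open invariant set, choose invariant Lipschitz functions $\chi_k:Q\times W\to[0,1]$ with compact support in $U$, eventually equal to 1 on each compact subset of $U$. Let $\sigma(t)$ be the distance from $t$ to $2\mathbb Z$. Define
$$f_k(z)=\big\{x\in K_z^\varepsilon:\ \sigma(n_ku_z(x))\le1-\chi_k(z,x)b_z(x)\big\}.\tag{4.4}$$
Points are removed from $K_z^\varepsilon$ only on the support of $\chi_k$. On a compact neighbourhood of that support in $U$, the gradient $|\nabla u_z|$ is bounded below. We take $n_k$ large enough for the following three statements.

(i) *The map $f_k$ takes values in $\mathcal G$ and is within $\varepsilon$ of $f$.* From a removed point, a gradient line of length less than $\varepsilon$ reaches a zero of $\sigma(n_ku_z)$ without leaving $U$. No point of $\partial W$ is removed.

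(ii) *The map $f_k$ is continuous.* Its graph is closed, so it suffices to check lower semicontinuity at a point $x\in f_k(z)$. Off the support of $\chi_k$ the constraint in (4.4) is locally void, and $K_z^\varepsilon$ is continuous in $z$.

On the support we have $\rho(x,K_z)<\varepsilon$. If the inequality in (4.4) is strict, then $x$ stays in $f_k(z')$ for $z'$ near $z$. If equality holds, then $\sigma(n_ku_z(x))\ge1/2$. In one direction along the gradient line, $\sigma(n_ku_z)$ then decreases at a rate exceeding the Lipschitz constant of $\chi_kb_z$. So $x$ is a limit of points where both inequalities are strict.

(iii) *For the first $k$ members $\varphi$ of a fixed dense sequence in $C(W)$, and for all $z$,*
$$\Big|\int\varphi\,\big(1_{f_k(z)}-1_{K_z^\varepsilon}+\chi_k(z,\cdot)b_z\big)\Big|<1/k.$$
For this, use a partition of unity on the support of $\chi_k$ and take $u_z$ as one local coordinate. The inequality $\sigma>1-\beta$ holds on a fraction $\beta$ of each period. All other factors in the integral over the removed set are equicontinuous, uniformly in $z$. The integral therefore tends to zero uniformly as $n_k\to\infty$.

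Put $O_z=\{x:(z,x)\in U\}$ if $b_z\not\equiv0$, and $O_z=\{\rho(\cdot,K_z)<\varepsilon\}$ otherwise. This is an open set, dense in $K_z^\varepsilon$. By (iii), whenever $z^k\to z$ we have the weak convergence
$$1_{f_k(z^k)}\rightharpoonup1-b_z\ \text{ on }O_z,\qquad1_{f_k(z^k)}\rightharpoonup0\ \text{ outside }K_z^\varepsilon.\tag{4.5}$$
In the situation of (U), the bound $1-b_z\ge1/2$ forces $O_z\subset K_{\tilde z}^\varepsilon$. Hence $O_z\cap O_{\tilde z}$ is non-empty, and $b_z=b_{\tilde z}$ on it.

*The space $\mathcal P(M)$.* After running the heat flow for a short time, we may assume that $f(z)$ has a positive density $p_z(x)$, continuous in $(z,x)$. For small $\varepsilon>0$, let $f_k(z)$ have density proportional to
$$p_z\,(1+\varepsilon b_z\cos ku_z).$$
Let $z^k\to z$, and pass to a subsequence along which the normalising constants converge to some $c>0$.

Unless $b_z\equiv0$, the function $\cos ku_{z^k}$ eventually takes both values $\pm1$ on any fixed ball. Thus the largest and smallest limits of the densities along sequences $x_k\to x$ are $c\,p_z(x)(1\pm\varepsilon b_z(x))$. Their ratio determines $b_z(x)$, which proves (U).

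*The space $\mathcal L$.* Let $L^*\in\mathcal L$ be the centred ellipsoid with semi-axes $1/2,\dots,1/2,\alpha/2$. A $C^2$-small perturbation of its support function is again a support function [14]. For small $\eta>0$, therefore,
$$h(L^*,(x,t))+\eta|t|^3z_j(x),\qquad(x,t)\in\mathbb S^m,$$
defines a body $L_z^*\in\mathcal L$ with $h(L_z^*,e_{m+1})\le3\alpha/4$.

Average the support function of $f(z)$ over rotations of $\mathbb R^{m+1}$. Use a smooth probability density concentrated near the identity and invariant under conjugation by $O(m+1)$. Then translate and dilate to restore the normalisation of the projection. This gives, equivariantly, symmetric bodies $L'_z$ with smooth support functions, uniformly close to $f(z)$.

Fix a small $\lambda>0$. If the smoothing is fine enough, then $(1-\lambda)L'_z+\lambda L_z^*$ belongs to $\mathcal L$. The jump in the third normal derivative of its support function across the equator determines $z_j$. Taking this body as $f_k(z)$ for every $k$ proves (U). ∎

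### 4.3. Proofs of the main theorems

*Proof of Theorem 2.3.* Both $\mathcal K(M)$ and $\mathcal P(M)$ have resolutions, by Proposition 4.2 and Lemma 4.1. By Proposition 4.3 and Theorem 3.4, both are equivariantly homeomorphic to $Q$ if the action is not transitive, and to $Q/Q^G$ if it is. ∎

*Proof of Theorem 2.2.* Put
$$\mathcal X=\{K\in\mathcal K:\operatorname{st}(K)=0,\ w(K)=1\},$$
and let $\mathcal A$ be the family of its convex members. Translating and dilating each set so that its smallest enclosing ball is $W$ identifies $\mathcal X$ with $\mathcal G$. As in the preceding proof, $\mathcal X\cong Q\cong\mathcal L$, equivariantly under $O(m)$. We improve this homeomorphism twice.

First we control convex hulls. The maps $\operatorname{conv}:\mathcal X\to\mathcal A$ and $L\mapsto L_0$ on $\mathcal L$ are fibrewise contractible, by the homotopies
$$(1-t)K+t\operatorname{conv}K\qquad\text{and}\qquad(1-t)L+tL_0.$$
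Let $P:Z\to\mathcal A$ be either map. Since $Z\times Q\cong Q$, both the projection $Z\times Q\to Z$ and the map $P\times\mathrm{id}:Z\times Q\to\mathcal A\times Q$ are resolutions. Their targets are universal; for $\mathcal A\times Q$, copy the argument into distant coordinates.

By Theorem 3.4, both are near-homeomorphisms. So there are homeomorphisms $Z\to\mathcal A\times Q$ with first component arbitrarily close to $P$. Combining the two cases, we get a homeomorphism $\phi:\mathcal X\to\mathcal L$ with
$$\rho_{\rm H}(\phi(K)_0,\operatorname{conv}K)<\alpha/2.\tag{4.6}$$

Next we fix the convex sets. The maps $L\mapsto(1-\lambda)L+\lambda L^*$ show that $\mathcal A$ is a Z-set in $\mathcal L$. It is also a Z-set in $\mathcal X$. To see this, apply (4.4) to a homeomorphism $f:Q\to\mathcal G$, with $u_z(x)=|x|^2$ and $b_z\equiv1/4$. For large $k$, no set $f_k(z)$ is convex. Otherwise a subsequence of convex sets $f_k(z^k)$ would converge, and their indicators would converge almost everywhere to an indicator. This contradicts the weak limit $3/4$ in (4.5). So $f_kf^{-1}$ is close to the identity and misses the convex sets.

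For $K\in\mathcal A$, join $\phi(K)$ to $K$ by a segment in $\mathcal L$. By (4.6), the image of each segment under $L\mapsto L_0$ has diameter less than $\alpha/2$. Lemma 3.1(b) gives a homeomorphism $\theta$ of $\mathcal L$ such that
$$\theta\phi(K)=K\quad(K\in\mathcal A),\qquad\rho_{\rm H}(\theta(L)_0,L_0)<\alpha/2\quad(L\in\mathcal L).$$

Finally, let $\Phi$ fix singletons, and for other sets put
$$\Phi(K)=\operatorname{st}(K)+w(K)\;\theta\phi\!\left(\frac{K-\operatorname{st}(K)}{w(K)}\right).$$
Every member of $\mathcal C_\alpha$ other than a singleton is uniquely of the form $a+\lambda L$ with $a\in\mathbb R^m$, $\lambda>0$ and $L\in\mathcal L$. Hence $\Phi$ is a bijection onto $\mathcal C_\alpha$. It and its inverse are continuous; at singletons this follows from the boundedness of $\mathcal X$ and $\mathcal L$. Properties 1–3 follow from the formula and the properties of $\theta\phi$. ∎

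## 5. Properties and Examples

Define an addition of compact sets by
$$K\oplus L=\Phi^{-1}(\Phi(K)+\Phi(L)).$$
By Theorem 2.2 it is continuous, commutative, associative and cancellative. It agrees with Minkowski addition on convex sets. It also satisfies $sK\oplus tK=(s+t)K$ for all $s,t\ge0$ and **every** compact $K$.

**Theorem 5.1.** *Both linear averages satisfy (E1)–(E4). In $\mathbb R^m$, (E3) and (E4) hold for all integrably bounded random sets, and for such sets $X,Y$:*

1. *$\mathbf E_\Phi X=\mathbf E_AX$ if $X$ is a.s. convex;*
2. *$\mathbf E_\Phi(X\oplus Y)=\mathbf E_\Phi X\oplus\mathbf E_\Phi Y$;*
3. *$\mathbf E_\Phi(\lambda K+\xi)=(\mathbf E\lambda)K+\mathbf E\xi$ for deterministic $K\in\mathcal K$, integrable $\lambda\ge0$ and an integrable random vector $\xi$;*
4. *$\rho_{\rm H}(\operatorname{conv}\mathbf E_\Phi X,\ \mathbf E_AX)\le2\alpha\,\mathbf Ew(X)$.*

*Proof.* By Theorem 2.2, $\|K\|$ and $\|\Phi(K)\|$ are bounded by constant multiples of each other. The conditions defining $\mathcal C_\alpha$ are preserved by $\mathbf E_A$. Thus $\mathbf E_\Phi X$ is well defined, and
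$$h(\Phi(\mathbf E_\Phi X),\cdot)=\mathbf E\,h(\Phi(X),\cdot).$$
The same identity holds conditionally. Properties (E1)–(E4) and statements 1–3 now follow from Theorem 2.2 and the corresponding facts for expectations in $C(\mathbb S^m)$. On $M$, use expectations of random measures.

For statement 4, the set $\Phi(\mathbf E_\Phi X)_0=\mathbf E_A(\Phi(X)_0)$ has mean width $\mathbf Ew(X)$. By Theorem 2.2(3), it is within $\alpha\,\mathbf Ew(X)$ of each of the two sets being compared. ∎

By statement 3, a template observed at a random position and scale keeps its shape exactly under averaging, including holes and isolated points.

Several further properties one might ask for are impossible. In the next three examples $\mathcal E$ is any expectation satisfying (E1) and (E2).

**Example 5.2. Monotonicity.** Let $X_p=\{e_1\}$ with probability $p$ and $X_p=\{0\}$ otherwise. Then $p\mapsto\mathcal EX_p$ is a non-constant continuous path, so it cannot stay among the subsets of $\{0,e_1\}$. Thus $X\subset K$ does not imply $\mathcal EX\subset K$. A failure of this implication was noted for the distance average in [5, Example 5.9].

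**Example 5.3. Affine maps.** Let $m\ge2$. Let $X_p=\{0,e_1+e_2\}$ with probability $p$ and $X_p=\{e_1,e_2\}$ otherwise. If $\mathcal E$ commuted with invertible linear maps, then by (E2) it would commute with the projections onto the axes. These projections of $X_p$ are deterministic, so $\mathcal EX_p\subset\{0,e_1,e_2,e_1+e_2\}$ for all $p$. This again contradicts continuity. Hence similarities cannot be replaced by affine maps in (E4).

**Example 5.4. Exact convex hulls.** Let $m\ge2$ and $X_\delta=\{0,e_1\pm\delta e_2\}$, with equally likely signs. The rhombus $\mathbf E_AX_\delta$ has a vertex at $(e_1+\delta e_2)/2$. If $\operatorname{conv}\mathcal EX_\delta=\mathbf E_AX_\delta$, this vertex belongs to $\mathcal EX_\delta$. But $\mathcal EX_\delta\to\{0,e_1\}$ as $\delta\to0$. So the constant $2\alpha$ in Theorem 5.1(4) can be made arbitrarily small, but not zero.

Associativity also excludes *locality*, the rule that well separated points with small fluctuations are averaged one by one.

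**Proposition 5.5.** *Let $\mathcal E$ satisfy (E1)–(E3), and put $P_s=\{0,se_1,e_1\}$. There is $s\in(0,1)$ such that every neighbourhood of $s$ supports a random variable $\xi$ with $\mathcal EP_\xi\ne P_{\mathbf E\xi}$.*

*Proof.* Suppose not, and fix $\delta\in(0,1/2)$. By compactness, $\mathcal EP_\xi=P_{\mathbf E\xi}$ whenever $\xi$ takes values in a sufficiently short subinterval of $[\delta,1-\delta]$.

Let $\xi_k$ be a symmetric random walk from $1/2$ with step $(1/2-\delta)/n$, for large $n$, stopped at $\delta$ and $1-\delta$. By (E1) and (E3), $\mathcal EP_{\xi_k}=P_{1/2}$ for all $k$. Let $k\to\infty$ and then $\delta\to0$. Since $P_0=P_1$, property (E2) gives $P_{1/2}=P_0$, which is false. ∎

On spheres, the continuity obtained from Theorem 2.3 cannot be improved to a Lipschitz bound.

**Proposition 5.6.** *No expectation on $\mathbb S^m$, $m\ge1$, satisfies (E1)–(E4) together with $\rho_{\rm H}(\mathcal EX,\mathcal EY)\le C\,\mathbf E\rho_{\rm H}(X,Y)$ for a constant $C$.*

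*Proof.* Fix a compact set $K\ne\mathbb S^m$. Let $K_t$ be the expectation of the random set equal to $K$ with probability $t$ and to $\mathbb S^m$ otherwise. Take $t\in(0,1)$ with $Ct<1$.

Suppose $r=\rho(x,K_t)>0$ for some $x$. There is a rotation $g$ that carries a nearest point of $K_t$ to $x$ and moves no point by more than $r$. Then $r\le\rho_{\rm H}(gK_t,K_t)\le Ctr$, a contradiction. Hence $K_t=\mathbb S^m$.

By (E3), it follows that $K_{s+(1-s)t}=K_s$ for all $s$. So $K_{1-(1-t)^n}=\mathbb S^m$ for all $n$. By (E1) and (E2) these sets converge to $K$, which is impossible. ∎

We do not know whether such a Lipschitz bound is compatible with (E1)–(E4) in $\mathbb R^m$.

## 6. Empirical Averages

For independent copies $X_1,X_2,\dots$ of a random compact set $X$ in $\mathbb R^m$, the linear average of the empirical law is
$$\overline X_n=\tfrac1n(X_1\oplus\dots\oplus X_n).$$
It satisfies
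$$\overline X_{n+1}=\tfrac n{n+1}\overline X_n\oplus\tfrac1{n+1}X_{n+1}.$$
So the current average and the sample size contain everything needed for later updates. Limit theorems for convex sets carry over, without any regularity assumption on the shape of $X$.

**Theorem 6.1.** *Let $X$ be integrably bounded.*

1. *$\rho_{\rm H}(\overline X_n,\mathbf E_\Phi X)\to0$ a.s.*
2. *If $\mathfrak B_n$ is an increasing sequence of $\sigma$-algebras generating $\mathfrak B$, then $\mathbf E_\Phi(X\mid\mathfrak B_n)\to\mathbf E_\Phi(X\mid\mathfrak B)$ a.s. in the Hausdorff metric. The limit is $X$ itself when $X$ is $\mathfrak B$-measurable.*
3. *If $\mathbf E\|X\|^2<\infty$, then*
$$\sqrt n\,\rho_{\rm H}\big(\Phi(\overline X_n),\Phi(\mathbf E_\Phi X)\big)\longrightarrow\sup_{\mathbb S^m}|\zeta|$$
*in distribution, where $\zeta$ is the continuous centred Gaussian field with the covariance of $h(\Phi(X),\cdot)$.*

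*Proof.* The set $\Phi(\overline X_n)$ is the Minkowski mean of the i.i.d. convex sets $\Phi(X_i)$. Such means converge a.s. to the Aumann expectation when the norm is integrable [4]. When it is square integrable, their support functions satisfy the central limit theorem in $C(\mathbb S^m)$ [19]. Together with the continuity of $\Phi^{-1}$, this proves statements 1 and 3.

Statement 2 follows in the same way from the a.s. convergence of conditional expectations of the integrable $C(\mathbb S^m)$-valued variable $h(\Phi(X),\cdot)$. ∎

The rate in statement 3 refers to the metric $\rho_{\rm H}(\Phi(K),\Phi(L))$. This metric is motion invariant, homogeneous, and topologically equivalent to $\rho_{\rm H}$. No rate in $\rho_{\rm H}$ itself is claimed.

## References

[1] S.M. Ageev. Manifolds modeled by an equivariant Hilbert cube. *Mat. Sbornik*, 185(12):19–48, 1994.

[2] S. Antonyan. West's problem on equivariant hyperspaces and Banach–Mazur compacta. *Trans. Amer. Math. Soc.*, 355:3379–3404, 2003. Corrigendum, 358:5631–5633, 2006.

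[3] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36:235–249, 1957.

[4] Z. Artstein and R.A. Vitale. A strong law of large numbers for random compact sets. *Ann. Probab.*, 3:879–882, 1975.

[5] A.J. Baddeley and I.S. Molchanov. Averaging of random sets based on their distance functions. Report BS-R9528, CWI, Amsterdam, 1995. Also *J. Math. Imaging Vision*, 8:79–92, 1998.

[6] D.W. Curtis and R.M. Schori. Hyperspaces of Peano continua are Hilbert cubes. *Fund. Math.*, 101:19–38, 1978.

[7] J.J. Dijkstra, M. Levin, and J. van Mill. A short proof of Toruńczyk's characterization theorems. *Proc. Amer. Math. Soc.*, 145:901–914, 2017.

[8] H.K. Jankowski and L.I. Stanberry. Expectations of random sets and their boundaries using oriented distance functions. *J. Math. Imaging Vision*, 36:291–303, 2010. arXiv:0903.1846.

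[9] N. Jonard-Pérez. Equivariant absolute extensor property on hyperspaces of convex sets. arXiv:1401.2653, 2014.

[10] O.-H. Keller. Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum. *Math. Ann.*, 105:748–758, 1931.

[11] J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Math. J.*, 11:263–287, 1964.

[12] J. van Mill. *Infinite-Dimensional Topology: Prerequisites and Introduction.* North-Holland, Amsterdam, 1989.

[13] I. Molchanov. *Theory of Random Sets.* Second edition, Springer, London, 2017.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Second edition, Cambridge University Press, 2014.

[15] R.M. Schori and J.E. West. The hyperspace of the closed unit interval is a Hilbert cube. *Trans. Amer. Math. Soc.*, 213:217–235, 1975.

[16] M. Steinberger and J. West. On the geometric topology of locally linear actions of finite groups. In *Geometric and Algebraic Topology*, Banach Center Publications 18, Warsaw, 1986.

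[17] P. Terán and I. Molchanov. The law of large numbers in a metric space with a convex combination operation. *J. Theoret. Probab.*, 19:875–898, 2006.

[18] H. Toruńczyk. On CE-images of the Hilbert cube and characterization of Q-manifolds. *Fund. Math.*, 106:31–40, 1980.

[19] W. Weil. An application of the central limit theorem for Banach-space-valued random variables to the theory of random sets. *Z. Wahrsch. verw. Gebiete*, 60:203–208, 1982.
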